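\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb,amsmath,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}
\newcommand{\mc}{\mathcal}
\newcommand{\one}{\mathbf{1}}
\newtheorem{Th}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rmq}{Remark}

\title[Perturbations by rough band random matrices]{Perturbations of diagonal matrices by rough band random matrices: sharp exponents for the spectral density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
When a large diagonal matrix with spectral density $\rho$ is perturbed by a Gaussian matrix with variance profile $\eps\tau$, its spectral law becomes $\rho+\eps F'+o(\eps)$ in a weak sense, with a function $F$ found by Benaych-Georges and Enriquez. We show that the critical H\"older exponent of $\tau$ for this formula to hold for the density itself is $3/4$. Inside an interval where $\rho$ and $F$ are smooth, $\rho>0$ and no row of $\tau$ vanishes, an $\al$-H\"older profile with $1/2<\al<1$ leaves a remainder $O(\eps^{4\al-2})$, and an explicit Weierstrass profile attains this order. Below the exponent $1/2$, we construct a profile with smooth $F$ which makes the uniform law asymptotically singular along a sequence $\eps\to0$.
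\end{abstract}
\maketitle

\section{Perturbation of the spectral density by a H\"older variance profile}

Let $D_n^\eps=D_n+\sqrt{\eps/n}\,X_n$, where $D_n$ is deterministic and diagonal and $X_n$ is a band matrix, that is, a self-adjoint matrix with independent Gaussian entries and a variance profile. Benaych-Georges and Enriquez \cite{BE} differentiated the limiting spectral law of $D_n^\eps$ at $\eps=0$, against analytic test functions, under a H\"older condition of arbitrary positive exponent. We determine the exponents for which their formula also describes the spectral density, and the exact order of its error in the worst case.

The upper bound comes from expanding the self-consistent equation around a suitably displaced spectral parameter. The lower bounds come from the two examples of Section \ref{sec:ex}.

\medskip

Let $\mu$ be a probability measure on $\R$ and $\tau$ a function on $\R^2$ such that:
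\begin{enumerate}
\item[(a)] $\mu$ has a bounded density $\rho$, and its support is a compact interval;
\item[(b)] $\tau$ is bounded, nonnegative, symmetric and $\al$-H\"older, where $0<\al<1$.
\end{enumerate}
Let $f$ be the quantile function of $\mu$. We give $D_n$ the diagonal entries $f(i/n)$, and the centered entries of $X_n$ the variances $\tau(f(i/n),f(j/n))$. By \cite[Th.~4.3]{Sh}, the spectral law of $D_n^\eps$ has a limit $\mu_\eps$ as $n\to\infty$. Its Cauchy transform at $z\in\C^+$ is $C_\eps(z)=\int m\ud\mu$, where $m(t)=m(t,z)$ solves
\begin{equation}\label{qve}
m(t)=\frac1{z-t-\eps Sm(t)},\qquad Su(t):=\int\tau(t,t')u(t')\ud\mu(t').
\end{equation}
This equation has a unique bounded solution with negative imaginary part, and each $m(t,\cdot)$ is the Cauchy transform of a probability measure $\nu_t$ \cite[Th.~2.1]{AEK}. In particular $|m|\le1/\Im z$ and $\mu_\eps=\int\nu_t\ud\mu(t)$.

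Set
$$V(s)=\operatorname{p.v.}\int\frac{\tau(s,t)}{s-t}\ud\mu(t),\qquad F=-\rho V.$$
The theorem of \cite{BE} says that $\mu_\eps=\mu+\eps\,\mathrm dF+o(\eps)$ when both sides are tested against $t\mapsto1/(z-t)$, for fixed $z\in\C^+$. It applies in particular when $\tau(s,t)\rho(t)$ is H\"older on $\R^2$. The corresponding statement for the density $\rho_\eps$ of $\mu_\eps$ is
\begin{equation}\label{formula}
\rho_\eps=\rho+\eps F'+o(\eps).
\end{equation}
We study it on an open interval $J$ where its right-hand side is regular:
\begin{enumerate}
\item[(c)] on $J$, the functions $\rho$ and $F$ are $C^3$, $\rho>0$, and $\int\tau(\cdot,t)\ud\mu(t)>0$.
\end{enumerate}
We distinguish two cases, each with its exponent $\beta$:
\begin{enumerate}
\item[(i)] $\al>1/2$, and $\beta:=4\al-2$;
\item[(ii)] $\tau(s,s)>0$ for all $s\in J$, and $\beta:=2\al$.
\end{enumerate}

\begin{Th}\label{th:upper}
Assume (a) to (c), and (i) or (ii). Let $K\subset J$ be a compact interval. For small $\eps$, the measure $\mu_\eps$ has a density $\rho_\eps$ on $K$, and
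$$\|\rho_\eps-\rho-\eps F'\|_{L^\infty(K)}=O(\eps^\beta).$$
\end{Th}

Neither exponent can be improved. Consider the profile
$$\tau_\al(s,t)=\sum_{N=1,2,4,8,\dots}N^{-\al}\,\bigl(1-\cos N(s-t)\bigr)\bigl(1+\cos2N(s+t)\bigr).$$

\begin{Th}\label{th:lower}
Let $\rho\in C_c^\infty(\R)$ be any probability density such that $J=\{\rho>0\}$ is an interval. Take either $\tau=\tau_\al$ with $1/2<\al<1$, in case (i), or $\tau=1+\tau_\al$ with $0<\al<1$, in case (ii). Then (a) to (c) hold and $F\in C_c^\infty(\R)$. For every compact interval $K\subset J$ there is $c>0$ such that, for all intervals $I\subset K$,
$$\liminf_{\eps\to0}\ \eps^{-\beta}\int_I|\rho_\eps-\rho-\eps F'|\ud s\ \ge\ c\,|I|.$$
\end{Th}

Thus \eqref{formula} holds locally uniformly on $J$ for all data satisfying (a) to (c) if and only if $\al>3/4$. Among profiles which are positive on the diagonal, the condition becomes $\al>1/2$. Without that positivity and below $1/2$, even the first term of \eqref{formula} can be wrong.

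\begin{Th}\label{th:sing}
Let $\mu$ be uniform on $[0,1]$. There is a profile $\tau$ supported in $[0,1]^2$, satisfying (b) for every $\al<1/2$ and (c) with $J=(0,1)$, such that $F\in C_c^\infty(\R)$ and
$$\limsup_{\eps\to0}\ \sup_{A\ \mathrm{Borel}}|\mu_\eps(A)-\mu(A)|=1.$$
\end{Th}

\begin{rmq}
Both examples satisfy every hypothesis of \cite{BE}, including the bounded variation of $F$. The weak expansion proved there therefore cannot be upgraded to total variation. In Theorem \ref{th:lower} the lower bound is also pointwise. Indeed, Theorem \ref{th:upper} allows us to apply the reverse Fatou lemma on each $I$, so that along any sequence $\eps\to0$ we have $\limsup\eps^{-\beta}|\rho_\eps-\rho-\eps F'|\ge c$ almost everywhere on $K$. We do not decide whether (a) to (c) imply $\rho_\eps\to\rho$ when $\al=1/2$.
\end{rmq}

\begin{rmq}
The exponents can be read as follows. A level $s$ is shifted by $\eps V(s)$ and spread over a width $\ell$. This width is of order $\eps$ if $\tau(s,s)>0$, but may be as small as $\eps^2$ otherwise. The roughness of $\tau$ can cancel in $F$ and survive in the coefficient of $\eps^2$, which is then a distribution of regularity $2\al-2$. Smoothed at scale $\ell$, it contributes $\eps^2\ell^{2\al-2}=\eps^\beta$.
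\end{rmq}

\begin{rmq}
Formula \eqref{formula} is used in the examples of \cite{BE}. It is compared with simulations in \cite{BEM}, where the weak expansion is extended to $C^6$ test functions and to $\eps$ depending on $n$. For constant $\tau$, the law $\mu_\eps$ is a free convolution, whose density is described in \cite{Bi}; local laws uniform in the coupling are proved in \cite{CEH}. For general profiles, \cite{AEK} describes the density in detail under primitivity and boundedness assumptions, and $1/2$-H\"older continuity appears there in a sufficient condition for boundedness. Those estimates depend on $\sup|m|$, which diverges as $\eps\to0$. We know of no earlier sharp remainder in \eqref{formula} for H\"older profiles. In the proof below, the point $w$ is an approximate version of the subordination function of \cite{Bi}, and the continuity argument in $\Im z$ is the usual one from the theory of local laws.
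\end{rmq}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Put $\ell=\eps^2$ in case (i), $\ell=\eps$ in case (ii), and $\la=\eps\ell^{\al-1}$. Then $\la^2=\eps^\beta$, $\la\to0$ and $\eps=o(\la)$. We write $\|\cdot\|_1$ for the norm of $L^1(\mu)$. For $w=x+iy\in\C^+$, set
$$g(t)=\frac1{w-t},\qquad\Sigma(t,w)=Sg(t),\qquad C(w)=\int g\ud\mu,\qquad B(w)=\int g^2\,Sg\ud\mu.$$
If $y\ge c\ell$, then for each $j\ge1$,
\begin{equation}\label{int}
\eps^j\int_\R|w-t|^{j\al-j-1}\ud t=O\bigl((\eps y^{\al-1})^j\bigr)=O(\la^j).
\end{equation}

\emph{Step 1: boundary values.} Choose compact intervals $K\subset K_1\subset K_2\subset J$, each in the interior of the next, and let $\mc D=K_1+i[0,2]$. By the Plemelj--Privalov theorem \cite{Mu}, the Cauchy integral of a locally $\al$-H\"older function is locally $\al$-H\"older up to the real axis. So $\Sigma(t,\cdot)$ is bounded and $\al$-H\"older on $K_2+i[0,2]$, uniformly in $t\in\R$, with
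$$\Im\Sigma(t,x)=-\pi\tau(t,x)\rho(x),\qquad\Sigma(x,x)=V(x)-i\pi\tau(x,x)\rho(x).$$
The last function is $\al$-H\"older on $K_2$, because $V=-F/\rho$. Hence there is $k_0$ such that, for $w\in\mc D$ and $t\in\R$,
\begin{equation}\label{Sigma}
\begin{gathered}
|\Sigma(t,w)|\le k_0,\qquad|\Sigma(t,w)-\Sigma(t,x)|\le k_0y^\al,\\
|\Sigma(t,w)-\Sigma(x,w)|\le k_0|w-t|^\al.
\end{gathered}
\end{equation}
For the third bound, pass through $\Sigma(t,t)$ and $\Sigma(x,x)$ if $t\in K_2$, and use boundedness otherwise.

The identity $g(s)g(t)=(g(s)-g(t))/(s-t)$ and the symmetry of $\tau$ give $\int g\,Sg\ud\mu=2\int gV\ud\mu$. Here the truncated integrals defining $V$ converge in $L^2(\mu)$, since $\tau(s,t)=\tau(s,s)+O(|s-t|^\al)$ and $\rho$ is bounded. Differentiating in $w$, we recover the formula $B(w)=-\int F(s)(w-s)^{-2}\ud s$ of \cite{BE}. By (c), $C''$ and $B'$ are therefore bounded on $\mc D$, and on $K_1$ we have $\Im C=-\pi\rho$ and $\Im B=-\pi F'$.

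\emph{Step 2: the displaced parameter.} Given $z$, say that $w$ is \emph{$(k,c)$-admissible} if
\begin{equation}\label{adm}
y\ge c\ell,\qquad|w-z|\le k\eps,\qquad|e(t)|\le k\eps|w-t|^\al\quad(t\in\R),
\end{equation}
where $e(t):=w-t-1/m(t)=w-z+\eps Sm(t)$. We claim that there are $k,c>0$ and $\eta_0\in(0,1]$ such that, for small $\eps$, every $z\in K+i(0,\eta_0]$ has a $(k,c)$-admissible point satisfying
\begin{equation}\label{center}
w=z-\eps Sm(x).
\end{equation}

We first show that admissibility improves itself. Suppose that $w$ is $(k',c')$-admissible for some fixed $k',c'$. The error terms in this step may depend on $k',c'$, but $k,c,\eta_0$ will not. For small $\eps$ we have $w\in\mc D$, $eg=O(\la)$ and $m=g/(1-eg)$. Thus \eqref{int} gives
\begin{equation}\label{first}
\|m-g\|_1=O(\la).
\end{equation}
Consequently $Sm-\Sigma(\cdot,w)$ is $O(\la)$ in the norm of $C^\al(\R)$.

On $[x-y,x+y]$ we have $e=O(\la y)$. So $\Re(1/m(t))=x-t-\Re e(t)$ vanishes at some $x'=x+O(\la y)$. Put $w'=z-\eps Sm(x')$. Then $\Re w'=x'$ and $w'-w=-e(x')=O(\la y)$. By \eqref{Sigma}, for small $\eps$,
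$$|w'-z|\le2k_0\eps,\qquad|Sm(t)-Sm(x')|\le3k_0|w'-t|^\al.$$
So $w'$ satisfies \eqref{center} and the last two conditions of \eqref{adm} with $k=3k_0$.

For the first condition, let $v=-\Im Sm\ge0$. Then $\Im w'\ge\eps v(x')$ and, uniformly in $t$,
$$v(t)\ge\pi\tau(t,x)\rho(x)-k_0\eta_0^\al-o(1).$$
In case (ii) it suffices to take $t=x'$ and $\eta_0$ small. In case (i) we use the equation once more. It gives $-\Im m\ge\eps|m|^2v$. Moreover $|m|\ge|g|/2\ge c_1$ on the support of $\mu$, with $c_1>0$ depending only on that support. Therefore
\begin{align*}
v(x')&\ge c_1^2\,\eps\int\tau(x',t)v(t)\ud\mu(t)\\
&\ge c_1^2\,\eps\Bigl(\pi\rho(x)\int\tau(x,t)^2\ud\mu(t)-k_0\|\tau\|_\infty\eta_0^\al-o(1)\Bigr).
\end{align*}
By (c), this is at least $c\eps$ if $\eta_0$ is small. In both cases $w'$ is $(k,c)$-admissible.

Now fix $s\in K$, and consider the set of $\eta\in(0,\eta_0]$ for which $z=s+i\eta$ has a $(k,c)$-admissible point. It contains $\eta_0$, because there $w=z$ is admissible with constants independent of $\eps$ and $s$. It is closed, by compactness. It is open, because $Sm$ is continuous in $z$ for the uniform norm, so that a $(k,c)$-admissible point remains $(2k,c)$-admissible for nearby $z$. Hence it is all of $(0,\eta_0]$. One more improvement gives \eqref{center}.

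\emph{Step 3: expansion.} Take $w$ as in Step 2, and put $Tu(t)=Su(t)-Su(x)$. Then $e=\eps Tm$ by \eqref{center}. By (b) and \eqref{Sigma},
$$Tu(t)=O(|w-t|^\al\|u\|_1),\qquad Tg(t)=O(|w-t|^\al).$$
Using $m=g+g^2e+g^3e^2+O(|g|^4|e|^3)$, \eqref{int} and \eqref{first}, we obtain in turn
\begin{align}
e&=\eps Tg+O(\eps\la|w-t|^\al),\notag\\
m&=g+\eps g^2Tg+O(\eps\la|w-t|^{\al-2}),\label{second}\\
e&=\eps Tg+\eps^2T(g^2Tg)+O(\eps\la^2|w-t|^\al).\notag
\end{align}
Integration gives $C_\eps(z)=C(w)+\eps\int g^2Tg\ud\mu+\eps^2R(w)+O(\la^3)$, where
$$R(w)=\int\bigl(g^3(Tg)^2+g^2\,T(g^2Tg)\bigr)\ud\mu=O(y^{2\al-2}).$$
Now $\int g^2Tg\ud\mu=B(w)+C'(w)\Sigma(x,w)$, and $\eps\Sigma(x,w)=z-w+O(\eps\la)$ by \eqref{center} and \eqref{first}. By Step 1,
$$C(w)+(z-w)C'(w)+\eps B(w)=C(z)+\eps B(z)+O(\eps^2).$$
Hence, uniformly in $z\in K+i(0,\eta_0]$,
\begin{equation}\label{main}
C_\eps(z)=C(z)+\eps B(z)+\eps^2R(w)+o(\la^2),\qquad\eps^2R(w)=O(\la^2).
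\end{equation}
In particular $C_\eps$ is bounded there, so $\mu_\eps$ has no singular part on $K$. Taking imaginary parts and letting $\Im z\to0$ proves the theorem.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Perturbation of a smooth distribution by a Weierstrass band matrix}
We prove Theorem \ref{th:lower} by computing the remainder to leading order. We keep the notation of the previous proof, and $N$ always runs over the powers of $2$. Hypothesis (b) follows from $\sum_NN^{-\al}\min(1,Nh)=O(h^\al)$. The term $N=1$ shows that no row of $\tau$ vanishes.

Write $\tau(s,t)=\sum a_{p,q}e^{i(ps+qt)}$, where $a_{-p,-q}=a_{p,q}$. The only term with $q=0$ is the constant one, and the coefficients with $q>0$ are
$$a_{-N,N}=-\tfrac12N^{-\al},\qquad a_{2N,2N}=\tfrac12N^{-\al},\qquad a_{N,3N}=a_{3N,N}=-\tfrac14N^{-\al}.$$
We call the last three the \emph{triple of level $N$}. On a triple, $p>0$, $p+q=4N$, and
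\begin{equation}\label{triple}
\sum a_{p,q}=\sum p\,a_{p,q}=0.
\end{equation}

\emph{Step 1: smoothness of $F$.} Write $\rho(t)=\int\hat\rho(\xi)e^{i\xi t}\ud\xi$, with $\hat\rho$ rapidly decreasing. Then
$$\operatorname{p.v.}\int\frac{e^{iqt}\rho(t)}{s-t}\ud t=-i\pi\int\operatorname{sgn}(q+\xi)\hat\rho(\xi)e^{i(q+\xi)s}\ud\xi.$$
This equals $-i\pi\operatorname{sgn}(q)e^{iqs}\rho(s)$, up to a smooth function whose $C^j$ norms decrease faster than any power of $|q|$. The series for $\tau$ converges in $C^{\al/2}$, so $V$ can be computed term by term. Since $|p|\le3|q|$, the errors add up to a smooth function. The main terms cancel: those of a triple by \eqref{triple}, and that of $(-N,N)$ with that of $(N,-N)$. Thus $V$ and $F$ are smooth.

\emph{Step 2: computation of $R$.} In the same way,
\begin{align*}
\int\frac{e^{iqt}\rho(t)}{w-t}\ud t&=-2\pi i\int_{\xi>-q}\hat\rho(\xi)e^{i(q+\xi)w}\ud\xi\\
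&=-2\pi i\,\one_{q>0}\,\rho(x)e^{iqw}+O\bigl(y+(1+|q|)^{-2}\bigr).
\end{align*}
Here we used $|e^{-(q+\xi)y}-e^{-qy}|\le|\xi|y$ for $q,q+\xi>0$. Set
$$\Sigma_*(t,w)=-2\pi i\sum_{q>0}a_{p,q}e^{i(pt+qw)},\qquad h(t)=\Sigma_*(t,w)-\Sigma_*(x,w).$$
Summing the previous estimate against $a_{p,q}(e^{ipt}-e^{ipx})$ gives
$$Tg(t)=\rho(x)h(t)+O(\min(1,|w-t|)).$$
In particular $h(t)=O(|w-t|^\al)$ for $w\in\mc D$.

Fix $\al'\in(\al,1)$. In the definition of $R$, replace $Tg$ by $\rho(x)h$, with error $O(|w-t|^{\al'})$, and each density $\rho(t)$ by $\rho(x)$, with error $O(|w-t|^{\al'-\al})$. Each replacement costs $O(y^{\al+\al'-2})$. Since $\int_\R g^2=0$, we get
$$R(w)=\rho(x)^3R_*(w)+O(y^{\al+\al'-2}),\qquad R_*(w)=\int_\R\bigl(g^3h^2+g^2S_*(g^2h)\bigr)\ud t,$$
where $S_*$ has kernel $\tau$ with respect to Lebesgue measure on $\R$. For real $p$,
\begin{equation}\label{res}
\int_\R\frac{e^{ipt}}{(w-t)^2}\ud t=-2\pi p_+e^{ipw}.
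\end{equation}
It follows that $S_*(g^2)=-\partial_w\Sigma_*$. As $S_*$ is symmetric,
$$R_*(w)=-\frac12\,\partial_w\int_\R g^2(\Sigma_*-a)^2\ud t,$$
where $a$ is held fixed in the derivative and then set equal to $\Sigma_*(x,w)$. By \eqref{res} and \eqref{triple}, $\int g^2=\int g^2\Sigma_*=0$ for all $w$, so $a$ drops out. Moreover,
$$\int_\R g^2\Sigma_*^2\ud t=8\pi^3\sum_{q,q'>0}a_{p,q}\,a_{p',q'}\,(p+p')_+\,e^{i(p+q+p'+q')w}.$$
We sum this by pairs of levels. Two triples contribute nothing, by \eqref{triple}. Two modes of the form $(-M,M)$ contribute nothing, since $p+p'<0$. The mode $(-M,M)$ and the triple of level $N$ contribute, in each of the two orders,
$$-\tfrac12(MN)^{-\al}\Bigl(\tfrac12(2N-M)_+-\tfrac14(N-M)_+-\tfrac14(3N-M)_+\Bigr)e^{4iNw}.$$
The bracket vanishes unless $N<M<3N$, that is $M=2N$, and then it equals $-N/4$. Hence $\int g^2\Sigma_*^2=2^{1-\al}\pi^3\sum_NN^{1-2\al}e^{4iNw}$, and
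\begin{equation}\label{W}
-\frac1\pi\Im R_*=2^{2-\al}\pi^2\,W,\qquad W(x+iy):=\sum_NN^{2-2\al}e^{-4Ny}\cos4Nx.
\end{equation}

\emph{Step 3: location of $w$.} Let $z=s+i\eta$, with $s\in K$ and $0<\eta\le\eps^2$. We show that, uniformly,
\begin{equation}\label{loc}
w=z-\eps V(s)+\ell\,\Omega(s)+o(\ell)
\end{equation}
for a continuous function $\Omega:K\to\C^+$. In case (ii) this follows from \eqref{center} and \eqref{first}, with $\Omega=i\pi\rho$.

In case (i), $\tau(x,t)=O(|x-t|^\al)$. Let $P(w)=\int\tau(x,t)g(t)^2Tg(t)\ud\mu(t)$. Its integrand is $O(|x-t|^{2\al-2})$, hence uniformly integrable, so $P$ is continuous on $\mc D$. By \eqref{second},
$$Sm(x)=V(x)+\eps P(w)+O(y^\al+\eps\la).$$
The imaginary part of \eqref{center} now gives $y=O(\eps^2+\la y)$. So $y=O(\eps^2)$ and $\eps y^\al=o(\eps^2)$. The real part gives $x=s-\eps V(s)+O(\eps^2)$. This proves \eqref{loc} with $\Omega=VV'-P$, for which
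$$\Im\Omega(s)=\pi\rho(s)\int\frac{\tau(s,t)^2}{(s-t)^2}\ud\mu(t)>0.$$

We have $|\nabla W|=O(y^{2\al-3})$. Combining \eqref{main}, \eqref{W} and \eqref{loc}, and letting $\eta\to0$, we obtain in $L^\infty(K)$
\begin{equation}\label{exact}
\rho_\eps(s)=\rho(s)+\eps F'(s)+2^{2-\al}\pi^2\eps^2\rho(s)^3\,W\bigl(s-\eps V(s)+\ell\,\Omega(s)\bigr)+o(\eps^\beta).
\end{equation}

\emph{Step 4: the lower bound.} Let $y/\ell$ lie in the compact set $\Im\Omega(K)\subset(0,\infty)$, and let $N_0$ be the power of $2$ in $[1/\ell,2/\ell)$. Integrate $W(x+iy)e^{-4iN_0x}$ in $x$ over any interval of length $\Lambda\ell$. The zero frequency contributes at least $c_2\Lambda\ell^{2\al-1}$. All other frequencies have modulus at least $2/\ell$, so together they contribute at most
$$\ell\sum_NN^{2-2\al}e^{-4Ny}\le c_3\,\ell^{2\al-1}.$$
Fix $\Lambda=2c_3/c_2$. The mean of $|W(\cdot+iy)|$ over the interval is then at least $c_2\ell^{2\al-2}/2$.

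Cut $I$ into intervals of length $\Lambda\ell$, discarding the last piece. On each of them, the argument of $W$ in \eqref{exact} is $s$ plus a constant, up to a uniform $o(\ell)$. Since $\eps^2\ell^{2\al-2}=\eps^\beta$ and $\min_K\rho>0$, summing over the intervals proves Theorem \ref{th:lower}. \qed

\subsection{Perturbation of the uniform distribution into an almost singular one}
Let $\mu$ be uniform on $[0,1]$. To prove Theorem \ref{th:sing}, we arrange that most levels feel a sawtooth drift which sends them, at time $\eps$, to the centers of short intervals. A small set of levels cancels this drift in the formula for $F$. These levels are so strongly coupled to each other that they have almost no actual effect on the rest.

We write $V_\tau$ and $\mu_\eps^\tau$ to show the dependence on the profile. Let $\mc P$ be the set of nonnegative symmetric Lipschitz functions $\tau$, with compact support in $\{(s,t)\in(0,1)^2:s\ne t\}$, such that $V_\tau\in C^\infty(\R)$.

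\begin{lem}\label{lem}
Let $\tau_0\in\mc P$ and $0<\delta<1/10$. For small $\eps$ there are $\tau^\eps\in\mc P$ and an open set $U_\eps$ such that $|U_\eps|\le2\delta$ and $\mu_\eps^{\tau^\eps}(U_\eps)>1-10\delta$. As $\eps\to0$, we have $\tau^\eps\to\tau_0$ in $C^\al$ for all $\al<1/2$, and $V_{\tau^\eps}\to V_{\tau_0}$ in $C^\infty$.
\end{lem}

\begin{proof}
We use two large constants: $L$ depends on $\delta$, and $M$ on $\delta$ and $L$. They are fixed before $\eps\to0$.

\emph{Step 1: a periodic profile.} Let $\mc B=[0,\delta]+\Z$ and $\mc G=\R\setminus\mc B$. Let $b$ be the $1$-periodic function equal to $u/\delta$ on $[0,\delta]$ and to $(1-u)/(1-\delta)$ on $[\delta,1]$. Let $\chi\ge0$ be Lipschitz, $1$-periodic, supported in $\mc B$ and of mean $1$. Put
$$j(u,u')=b(u)+\chi(u)b(u')+\tfrac12\chi(u').$$
Since $b$ has mean $1/2$, we have $\int_0^1j(u,u')\ud u'=\int_0^1j(u',u)\ud u'$.

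Let $\kappa$ be the convolution of $\one_{[0,1]}$ with $u\mapsto\one_{[L,L^2]}(u)/(u\log L)$. It is Lipschitz and supported in $[L,L^2+1]$, with $\sum_{n\in\Z}\kappa(u+n)=1$ and $u\kappa(u)\le2/\log L$.

Let $\zeta(u,u')\ge0$ be symmetric, Lipschitz and $1$-periodic in each variable. We require that it vanish outside $\mc B^2$ and near $\{u-u'\in\Z\}$, and that $|u-u'|\zeta(u,u')\ge M$ on $[0,\delta]^2$ outside a set of area at most $1/M$. Define a symmetric function $\theta$ by
$$\theta(u,u')=(u-u')\bigl(\kappa(u-u')j(u,u')+\one_{u-u'\le1}\,\zeta(u,u')\bigr)\qquad(u\ge u').$$
It is nonnegative, bounded and Lipschitz. It vanishes near the diagonal and for $|u-u'|>L^2+1$. On $\mc G^2$ it is at most $2/\log L$ and vanishes for $|u-u'|<L$. On $\mc G\times\mc B$ it does not depend on $M$. By periodicity,
\begin{equation}\label{zero}
\int_\R\frac{\theta(u,u')}{u-u'}\ud u'=0\qquad(u\in\R).
\end{equation}
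On the other hand, if $u$ lies in the component of $\mc G$ with midpoint $u_0$, then
\begin{equation}\label{saw}
\int_{\mc G}\frac{\theta(u,u')}{u-u'}\ud u'=(1-\delta)\bigl(b(u)-\tfrac12\bigr)=u_0-u,\qquad\int_{\mc G}\frac{\theta(u,u')}{|u-u'|}\ud u'\le2.
\end{equation}

\emph{Step 2: definition of $\tau^\eps$.} Let $r=\eps^2\log^2(1/\eps)$. Choose a smooth $\psi:\R\to[0,1]$ supported in $[\delta,1-\delta]$ and equal to $1$ on $[2\delta,1-2\delta]$. Set
$$\tau_1(s,t)=\frac r\eps\,\psi(s)\psi(t)\,\theta(s/r,t/r),$$
and write $V_i=V_{\tau_i}$. By \eqref{zero}, $V_1=O(r^2/\eps)$. Its Lipschitz constant is $O(1/\eps)$.

To remove this small defect, take smooth probability densities $\phi_-$ and $\phi_+$ with compact supports in $(0,\delta)$ and $(1-\delta,1)$. Let $V_1^\pm$ be the positive and negative parts of $V_1$. Define a symmetric $\tau_2$ by
$$\tau_2(s,t)=(s-t)\bigl(V_1^-(s)\phi_-(t)+\phi_+(s)V_1^+(t)\bigr)\qquad(s\ge t),$$
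and put $\tau^\eps=\tau_0+\tau_1+\tau_2$. Then $V_1+V_2=\phi_+\int V_1^+-\phi_-\int V_1^-$, which tends to $0$ in $C^\infty$. In particular $\tau^\eps\in\mc P$. The function $\tau_1+\tau_2$ is $O(r/\eps)$ and has Lipschitz constant $O(1/\eps)$. Its $C^\al$ norm is thus $O(r^{1-\al}/\eps)$, which tends to $0$ for $\al<1/2$.

\emph{Step 3: rescaling the equation.} Let $m$ solve \eqref{qve} for $\tau^\eps$, and let $S_i$ be the operator with kernel $\tau_i$. We first show that
\begin{equation}\label{log}
\|m\|_1=O(\log(1/\eps))\qquad\text{uniformly for }\Im z\ge\delta r.
\end{equation}
Since $|m|\le1/(\delta r)$ and $\tau_1$ has range $O(r)$, we have $\eps S_1m=O(r)$. Suppose that $\|m\|_1\le\eps^{-1/2}$. Then $\eps S_2m=o(r)$, and $\eps S_0m$ has Lipschitz constant $o(1)$. If $t_*$ solves $t_*+\eps\Re S_0m(t_*)=\Re z$, it follows that
$$1/|m(t)|\ge\max\bigl(\delta r,\ \tfrac12|t-t_*|-O(r)\bigr).$$
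This gives the bound \eqref{log}, which is stronger than our supposition. The supposition holds for $\Im z\ge1$, so \eqref{log} follows by continuity in $\Im z$.

Let $u_0$ be the midpoint of a component of $\mc G$ such that $s_0:=ru_0\in[3\delta,1-3\delta]$. Take
$$z=s_0+\eps V_0(s_0)+i\delta r.$$
By \eqref{log}, $1/m(t')=s_0-t'+O(\eps\log(1/\eps))$ for all $t'$. Since $\tau_0$ is Lipschitz and vanishes near the diagonal, for $|t-s_0|\le2\eps$ we get
$$\eps S_0m(t)=\eps V_0(s_0)+O(\eps^2\log(1/\eps))=\eps V_0(s_0)+o(r).$$
Put $\hat m(u)=r\,m(ru)$, so that $|\hat m|\le1/\delta$. Let $\Theta$ be the operator with kernel $\theta$ on $\R$. Uniformly for $|u-u_0|\le2\eps/r$,
\begin{equation}\label{resc}
1/\hat m(u)=u_0-u+i\delta-\Theta\hat m(u)+o(1).
\end{equation}
Note that $\eps/r\to\infty$.

\emph{Step 4: the set $\mc B$ has little effect.} Let $I$ be a component of $\mc B$ within the range of \eqref{resc}. Put $q=|\hat m|^2$ and $v=-\Im\hat m>0$. The imaginary part of \eqref{qve} gives $q\,\Theta v\le v$ on $I$, with no error term, because $\tau_0,\tau_2\ge0$. We use this to bound a quadratic form, as in the study of the operator $|m|S|m|$ in \cite{AEK}. From
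$$2q(u)q(u')\le q(u)^2\frac{v(u')}{v(u)}+q(u')^2\frac{v(u)}{v(u')}$$
we deduce
$$\iint_{I^2}\theta(u,u')q(u)q(u')\ud u\ud u'\le\int_I\frac{q^2\,\Theta v}{v}\le\int_Iq\le\frac1\delta.$$
By the choice of $\zeta$, it follows that $(\int_Iq)^2\le(\delta^{-1}+\delta^{-4})/M$. We can therefore fix $M=M(\delta,L)$ so that
\begin{equation}\label{bad}
\int_{\mc B}\theta(u,u')|\hat m(u')|\ud u'\le\frac1L\qquad(u\in\mc G,\ |u-u_0|\le\eps/r).
\end{equation}

\emph{Step 5: concentration.} Let $Y$ be the supremum of $|\Theta\hat m(u)|$ over the points $u$ in \eqref{bad}. For $u'\in\mc G$ with $2Y+2\le|u'-u_0|\le2\eps/r$, equation \eqref{resc} gives $|\hat m(u')|\le2/|u'-u_0|$. Here we use the definition of $Y$ when $|u'-u_0|\le\eps/r$, and the trivial bound $\Theta\hat m=O(1)$ otherwise. Hence
$$Y\le\frac2{\log L}\Bigl(\frac{4Y+4}\delta+8\log L\Bigr)+1.$$
If $\log L\ge16/\delta$, this yields $Y\le35$.

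Now let $u$ be in the component of $\mc G$ with midpoint $u_0$. If $u'\in\mc G$ and $\theta(u,u')\ne0$, then $|u-u'|\ge L$ and $|1/\hat m(u')-(u-u')|\le38$. By \eqref{saw} and \eqref{bad}, $|\Theta\hat m(u)-(u_0-u)|\le A/L$ for an absolute constant $A$. So \eqref{resc} becomes
$$|1/\hat m(u)-i\delta|\le A/L+o(1).$$
We fix $L=L(\delta)$ so large that this implies $-\delta\,\Im\hat m(u)\ge1-\delta$ for small $\eps$. In other words,
$$\int\frac{(\delta r)^2}{(\Re z-t)^2+(\delta r)^2}\ud\nu_{ru}(t)\ge1-\delta.$$
Thus $\nu_{ru}$ gives mass at least $1-2\delta$ to the interval $(\Re z-\delta r,\Re z+\delta r)$.

Let $U_\eps$ be the union of these intervals over all the midpoints $u_0$ considered. Their number lies between $(1-6\delta)/r-1$ and $1/r$. Hence $|U_\eps|\le2\delta$, and
$$\mu_\eps^{\tau^\eps}(U_\eps)\ge(1-2\delta)(1-\delta)(1-6\delta-r)>1-10\delta.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sing}]
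Consider the functions $\tau$ which are supported in $[0,1]^2$, vanish on the diagonal, and have finite seminorms $\|\tau\|_{C^\al}$ for $\al<1/2$ and $\|V_\tau\|_{C^j}$ for $j\ge0$. They form a Fr\'echet space, since $\tau\mapsto V_\tau$ is continuous from $C^\al$ to $L^\infty$ on such functions. Let $\mc X$ be the closure of $\mc P$ in this space.

For $k\ge3$, let $\mc O_k$ be the set of $\tau\in\mc X$ with the following two properties:
\begin{itemize}
\item $\int_0^1\tau(s,t)\ud t>0$ for all $s\in[1/k,1-1/k]$;
\item there are $\eps\in(0,1/k)$ and an open set $U$ with $|U|<1/k$ and $\mu_\eps^\tau(U)>1-1/k$.
\end{itemize}
For fixed $\eps$, the law $\mu_\eps^\tau$ is weakly continuous in $\tau$ for the uniform norm. Indeed, the solutions of \eqref{qve} for two profiles satisfy
$$\|m-\tilde m\|_\infty\le\frac\eps{(\Im z)^2}\Bigl(\|\tau\|_\infty\|m-\tilde m\|_\infty+\frac{\|\tau-\tilde\tau\|_\infty}{\Im z}\Bigr),$$
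which gives continuity of the Cauchy transform for large $\Im z$. So $\mc O_k$ is open.

It is also dense. Any element of $\mc P$ acquires the first property after adding a small multiple of a suitable smooth element of $\mc P$, and Lemma \ref{lem} then provides the second. By Baire's theorem, $\bigcap_k\mc O_k$ is dense in $\mc X$. Every profile in this intersection has the required properties, with $F=-V_\tau$.
\end{proof}

\end{document}
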